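# Remarks on weak uniform rotundity of conjugate norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a separable Banach space $X$ we determine the topologies $\sigma(X^*,Y)$, $X\subset Y\subset X^{**}$, in which some equivalent conjugate norm is uniformly rotund. For certain quasi-reflexive spaces the weak topology is not among them. If $X$ is the conjugate of James's space, then in each direction of $X^{**}\setminus X$ a modulus of rotundity of order $\varepsilon^2/\log^\gamma(1/\varepsilon)$ is attainable for every $\gamma>2$ and for no $\gamma<2$.

**Key words:** Convex functionals, uniform rotundity, oscillation index, James space.

**AMS:** 46B03, 46B10, 46G05

Theorems 2 and 5 of Ho Duc Viet [1], which build on Asplund and Rockafellar [2], connect the uniform differentiability of a convex functional with the $\tau$-uniform rotundity of its conjugate and with the norm to $\tau$ uniform continuity of its derivative. Rotundity is defined in [1] for every locally convex topology $\tau$, but these theorems treat only the weak\* and the norm topology. On a separable space the weak\* case can always be realized by an equivalent norm, while the norm case requires superreflexivity (see [3]). We ask how far the weak\* topology can be strengthened towards the weak one when the functional may be chosen freely.

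Theorem 1 answers this for separable spaces. The Example after it shows that the weak topology can be out of reach even when $\dim X^{**}/X=1$. Theorem 2 gives rates of rotundity in a fixed direction, with a logarithmic loss in the critical case. Theorem 3 proves that this loss occurs for the conjugate of James's space and determines its exponent.

The closest earlier results are those of Smith [4], who renormed James's space to have a smooth second conjugate, and of Hájek [5]. Hájek constructed dual renormings of James spaces and proved that a space with a weakly uniformly rotund norm is Asplund. The latter result gives the necessity of separability in Theorem 1 for $Y=X^{**}$. We know of no earlier criterion such as Theorem 1, nor of a lower bound such as Theorem 3.

The oscillation index and the space in the Example are taken from Haydon, Odell and Rosenthal [6]. The link between uniform convexity and approximation by differences of convex functions comes from [7, 8]. Choquet theory was applied to the convexification of a derivation index in [9]. Testing a modulus on martingales goes back to Pisier [10], and Lemma 4 uses a discrete form of the variation embedding of [11].

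In what follows $X$ is a separable real Banach space, regarded as a subspace of $X^{**}$. The unit ball of $X^*$ with the weak\* topology is denoted by $K$. It is compact and metrizable, and "lsc" always means weak\* lower semicontinuous. A *conjugate norm* is the norm on $X^*$ dual to some equivalent norm on $X$. The letters $c,C$ denote positive constants, and $\inf\emptyset=+\infty$. For a function $\Phi$ put
$$\Delta\Phi(u,v)=\tfrac12\Phi(u)+\tfrac12\Phi(v)-\Phi\big(\tfrac{u+v}2\big).$$
For $F\in X^{**}$, a conjugate norm $|\cdot|$ and a function $\Phi:K\to R$ put
$$\delta_F(\varepsilon)=\inf\big\{1-\big|\tfrac{u+v}2\big| :\ |u|,|v|\le1,\ |F(u-v)|\ge\varepsilon\big\},$$
$$\delta_F(\Phi,\varepsilon)=\inf\{\Delta\Phi(u,v):\ u,v\in K,\ |F(u-v)|\ge\varepsilon\}.$$

**Definition.** Let $Y$ be a closed subspace with $X\subset Y\subset X^{**}$, and let $\tau=\sigma(X^*,Y)$. A conjugate norm is *$\tau$-uniformly rotund* if $\delta_F(\varepsilon)>0$ for all $F\in Y$ and $\varepsilon>0$.

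In the language of [1], the zero functional on the unit ball of this norm is then $\tau$-uniformly rotund in the direction of the unit sphere of $X$. Since affine functionals have constant derivatives, we also need a condition of non-degeneracy.

**Definition.** A *well* on $X$ is a continuous function $f$ on the closed unit ball which is bounded below, is Gâteaux differentiable in the open ball, and satisfies
$$\inf\{f(x):\theta\le\|x\|\le1\}>f(0)\quad\text{for some }\theta\in(0,1).$$
For $F\in X^{**}$ we write
$$\omega_F(f,t)=\sup\{|F(f'(x)-f'(y))|:\ \|x\|,\|y\|<1,\ \|x-y\|\le t\}.$$

Thus $f'$ is norm to $\sigma(X^*,Y)$ uniformly continuous exactly when $\omega_F(f,t)\to0$ as $t\to0$ for every $F\in Y$. After an affine change of variable, every continuous Gâteaux differentiable convex functional on $X$ with a non-empty bounded set $\{f<\alpha\}$ is a well. So is, up to sign, every bounded continuous Gâteaux differentiable bump function.

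Finally we recall the oscillation index [6]. Given $F\in X^{**}$ and $\varepsilon>0$, put $K_0(\varepsilon)=K$. Let $K_{k+1}(\varepsilon)$ consist of those $u\in K_k(\varepsilon)$ for which $\operatorname{diam}F(U\cap K_k(\varepsilon))\ge\varepsilon$ for every neighborhood $U$ of $u$. These sets are closed, and

(1) every $u\in K_{k+1}(3\varepsilon)$ is the limit of a sequence $u_n\in K_k(3\varepsilon)$ with $|F(u_n-u)|\ge\varepsilon$.

Let $\beta(F,\varepsilon)$ be the least $k$ with $K_k(\varepsilon)=\emptyset$, or $+\infty$ if there is none. We say that $F$ has *finite index* if $\beta(F,\varepsilon)<\infty$ for every $\varepsilon>0$. These are the functionals whose restrictions to $K$ lie in the class $B_{1/2}(K)$ of [6, Proposition 2.3]. In particular, they are of the first Baire class on $K$.

**Theorem 1.** *Let $X$ be separable, let $Y$ be a closed subspace with $X\subset Y\subset X^{**}$, and let $\tau=\sigma(X^*,Y)$. The following are equivalent:*

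*(a) $X^*$ has a $\tau$-uniformly rotund conjugate norm;*

*(b) there is a well on $X$ whose derivative is norm to $\tau$ uniformly continuous;*

*(c) $Y$ is separable and each of its elements has finite index.*

We need three lemmas. The first two are variants of standard duality arguments, and the third is the main step.

**Lemma 1.** *For every well $f$ there are $r>0$ and a bounded lsc convex function $\Phi$ on $K$ such that*
$$\delta_F(\Phi,\varepsilon)\ge\tfrac t4\big(r\varepsilon-\omega_F(f,t)\big)$$
*whenever $\|F\|\le1$, $\varepsilon>0$ and $0<t\le1-\theta$.*

**Proof.** Put $3r=\inf\{f(x):\theta\le\|x\|\le1\}-f(0)$ and
$$\Phi(u)=\sup_{\|x\|\le1}\,[\,r\langle x,u\rangle-f(x)\,].$$
This function is bounded, lsc and convex on $K$. Let $u,v\in K$ and $0<\eta<r$. Choose $x$ which attains the supremum defining $\Phi(\frac{u+v}2)$ up to $\eta$. Comparison with the point $0$ shows that $\|x\|<\theta$. The numbers
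$$e_1=\Phi(u)+f(x)-r\langle x,u\rangle,\qquad e_2=\Phi(v)+f(x)-r\langle x,v\rangle$$
are non-negative, and $e_1+e_2\le2\Delta\Phi(u,v)+2\eta$.

Apply Ekeland's principle [12] to $f-ru$ and $f-rv$ on the closed unit ball. We obtain points $x_1,x_2$ within $t/2$ of $x$, hence in the open ball, such that
$$\|f'(x_1)-ru\|\le2(e_1+\eta)/t,\qquad\|f'(x_2)-rv\|\le2(e_2+\eta)/t.$$
Therefore $r|F(u-v)|\le\omega_F(f,t)+(4\Delta\Phi(u,v)+8\eta)/t$. Let $\eta\to0$. ∎

**Lemma 2.** *For every bounded lsc convex function $\Phi$ on $K$ there are a conjugate norm and $c>0$ such that $\delta_F(\varepsilon)\ge c\,\delta_F(\Phi,\varepsilon)$ for all $F\in X^{**}$ and $\varepsilon>0$.*

**Proof.** Replace $\Phi$ by a small positive multiple of $\Phi(u)+\Phi(-u)-2\Phi(0)$. We may thus assume that $\Phi$ is even, $\Phi(0)=0$ and $0\le\Phi\le1$. Put $\Psi=\Phi+4\|\cdot\|$ and $D=\{u\in K:\Psi(u)\le1\}$. This set is convex, symmetric and weak\* closed, and $\frac15K\subset D\subset\frac14K$. Hence it is the unit ball of a conjugate norm $|\cdot|$.

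Let $u,v\in D$, $z=\frac{u+v}2$ and $d=\Delta\Phi(u,v)\in[0,1]$. Then $\Psi(z)\le1-d$ and $\Psi(4z)\le5$. With $s=d/5$, convexity gives
$$\Psi((1+3s)z)\le(1-s)\Psi(z)+s\Psi(4z)\le1 .$$
So $|z|\le(1+3d/5)^{-1}\le1-d/3$. ∎

**Lemma 3.** *Let $F\in X^{**}$, $\|F\|\le1$, have finite index, and put*
$$b_n=\sum_{j=0}^n2^{1-j}\beta(F,2^{-j}).$$
*Let $a_j>0$ satisfy $\sum_j a_j2^{-j}b_j<\infty$, and put $\Lambda_n=\sum_{j=0}^n1/a_j$. Then there is a bounded lsc convex function $\Phi$ on $K$ with*
$$\delta_F(\Phi,2^{1-n})\ge4^{-n-1}/\Lambda_n,\qquad n=0,1,\dots$$

**Proof.** We first approximate $F$ by differences of lsc functions. Let $\rho_j(u)$ be the largest $k$ with $u\in K_k(2^{-j})$. Every $u\in K$ has a neighborhood on which $\rho_j(v)\le\rho_j(u)$, and on which equality implies $|F(v-u)|<2^{-j}$. The function
$$p_n=\sum_{j=0}^n2^{1-j}\big(\beta(F,2^{-j})-\rho_j\big)$$
is therefore lsc, and $0\le p_n\le b_n$. We claim that, for $v$ near $u$,
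$$p_n(v)-p_n(u)\ge|F(v-u)|-2^{-n}.\tag2$$
Indeed, no summand of $p_n$ is smaller at $v$ than at $u$. If $|F(v-u)|\ge2^{-n}$, choose $j\le n$ with $2^{-j}\le|F(v-u)|\le2^{1-j}$. Then $\rho_j(v)<\rho_j(u)$, so the $j$-th summand increases by at least $2^{1-j}$.

By (2), the lsc envelope $q_n$ of $p_n+F$ satisfies
$$p_n+F-2^{-n}\le q_n\le p_n+F.\tag3$$

Next we make these functions convex. For a bounded lsc function $p$ on $K$ put
$$\check p(u)=\min\Big\{\int p\,d\mu:\ \mu\text{ is a probability measure on }K\text{ with barycenter }u\Big\}.$$
This function is convex, and $\inf p\le\check p\le p$. It is lsc because the probability measures form a compact set on which the barycenter is continuous and $\mu\mapsto\int p\,d\mu$ is lower semicontinuous.

By a theorem of Choquet [13, Theorem I.2.6], an affine function of the first Baire class on a compact convex set satisfies the barycentric formula. Thus $\int F\,d\mu=F(u)$ for every $\mu$ with barycenter $u$. Integrating (3) and minimizing over $\mu$, we find that $F_n=\check q_n-\check p_n$ satisfies
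$$F-2^{-n}\le F_n\le F.\tag4$$
Moreover $|\check p_n|\le b_n$ and $|\check q_n|\le2b_n$, since $b_n\ge2$.

Now put $\check p_{-1}=\check q_{-1}=0$ and
$$A_j=\check q_j+\check p_{j-1},\qquad B_j=\check p_j+\check q_{j-1},\qquad H_j=A_j-B_j,\qquad\eta_j=2^{1-j}.$$
Then $F_n=H_0+\dots+H_n$, and $|H_j|\le\eta_j$ by (4). Define
$$\varphi_j=H_j^2+2\eta_j(A_j+B_j).$$
We have $|\varphi_j|\le26\cdot2^{-j}b_j$. For $|\lambda|\le\eta_j$ the function
$$\varphi_{j,\lambda}=2(\eta_j+\lambda)A_j+2(\eta_j-\lambda)B_j-\lambda^2$$
is lsc and convex, and $\varphi_j=\varphi_{j,\lambda}+(H_j-\lambda)^2$. Hence $\varphi_j=\sup_{|\lambda|\le\eta_j}\varphi_{j,\lambda}$ is lsc and convex. Taking $\lambda=H_j(\frac{u+v}2)$, we also get
$$\Delta\varphi_j(u,v)\ge\tfrac12(H_j(u)-\lambda)^2+\tfrac12(H_j(v)-\lambda)^2\ge\tfrac14(H_j(u)-H_j(v))^2 .$$

The series $\Phi=\sum a_j\varphi_j$ converges uniformly, so $\Phi$ is bounded, lsc and convex. If $|F(u-v)|\ge2^{1-n}$, then (4) and the Cauchy–Schwarz inequality give
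$$4^{-n}\le(F_n(u)-F_n(v))^2\le\Lambda_n\sum_{j\le n}a_j(H_j(u)-H_j(v))^2\le4\Lambda_n\,\Delta\Phi(u,v).\qquad∎$$

**Proof of Theorem 1.** We add a fourth condition:

(d) there is a bounded lsc convex $\Phi$ on $K$ with $\delta_F(\Phi,\varepsilon)>0$ for all $F\in Y$ and $\varepsilon>0$.

Lemma 1 gives (b) ⇒ (d), and Lemma 2 gives (d) ⇒ (a).

Assume (a), and write $|\cdot|$ also for the corresponding norm on $X$. Since $X\subset Y$, the conjugate norm is strictly convex. So $|\cdot|$ has a Gâteaux derivative $\nu(x)$ at each unit vector $x$. For unit vectors $x,y$ we have $|\nu(x)+\nu(y)|\ge2-|x-y|$. Hence $|F(\nu(x)-\nu(y))|<\varepsilon$ whenever $|x-y|<2\delta_F(\varepsilon)$. The derivative of $f(x)=|x|^2$ is the positively homogeneous extension of $2\nu$, so $f$ satisfies (b). Thus (a), (b) and (d) are equivalent.

Assume (c), and let $(F_m)$ be dense in the unit ball of $Y$. Lemma 3, with sufficiently small $a_j$, gives lsc convex functions $\Phi_m$ such that $\delta_{F_m}(\Phi_m,\varepsilon)>0$ for all $\varepsilon>0$. After scaling we have $|\Phi_m|\le1$. Put $\Phi=\sum2^{-m}\Phi_m$. If $\|F-F_m\|\le\varepsilon/4$, then
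$$\delta_F(\Phi,\varepsilon)\ge2^{-m}\delta_{F_m}(\Phi_m,\varepsilon/2)>0 .$$
This proves (d).

It remains to deduce (c) from (a) and (d). Let $F\in Y$ and $0<\delta<\delta_F(\Phi,\varepsilon)$, and let $s$ be the supremum of $\Phi$ on $K_k(3\varepsilon)$. For $u$ and $u_n$ as in (1),
$$\Phi(u)\le\liminf\Phi\big(\tfrac{u+u_n}2\big)\le\tfrac12\Phi(u)+\tfrac12s-\delta .$$
So $\Phi\le s-2\delta$ on $K_{k+1}(3\varepsilon)$. As $\Phi$ is bounded, $\beta(F,3\varepsilon)$ is finite.

To prove that $Y$ is separable we may assume that the given norm satisfies (a). Fix $\varepsilon,\delta\in(0,1)$ and put
$$A=\{F\in Y:\ \|F\|\le1,\ \delta_F(\varepsilon)\ge\delta\}.$$
It suffices to show that $A$ lies within $5\varepsilon$ of a separable set. Indeed, for each $\varepsilon$ countably many such sets $A$ cover the unit ball of $Y$.

Let $(x_i)$ be dense in the unit sphere of $X$. If $u\in X^*$ and $\|u\|=1$, then $\langle x_i,u\rangle>1-2\delta$ for some $i$. For this $i$ we have $|F(u-\nu(x_i))|<\varepsilon$ for all $F\in A$. Choose a countable set $A_0\subset A$ which is dense in $A$ for pointwise convergence on the countable set $\{\nu(x_i)\}$. Given $F\in A$, take $F_k\in A_0$ converging to $F$ in this sense, and put $G_k=F_k-F$. Then
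$$\limsup_k|G_k(u)|\le2\varepsilon\qquad(u\in K).\tag5$$

Suppose that $\operatorname{dist}(F,\operatorname{conv}A_0)>5\varepsilon$. The convex sets
$$E_m=\{u\in K:\ G_k(u)\ge5\varepsilon\text{ for all }k\le m\}$$
are then non-empty. Otherwise separation in $R^m$ would give a convex combination of $G_1,\dots,G_m$ of norm at most $5\varepsilon$. Put $s=\sup_m\operatorname{dist}(0,E_m)\in(0,1]$ and $s'=\min(1,s+\eta)$, where $\eta>0$.

Fix $m$ and take $u\in E_m$ with $\|u\|\le s'$. By (5) there is $k\ge m$ with $G_k(u)\le3\varepsilon$. Take $v\in E_k$ with $\|v\|\le s'$. Then $G_k(v-u)\ge2\varepsilon$, so one of $F,F_k$ has absolute value at least $\varepsilon$ at $v-u$. Consequently $\frac{u+v}2\in E_m$ has norm at most $s'(1-\delta)$. Since $m$ is arbitrary, $s\le(s+\eta)(1-\delta)$, which is false for small $\eta$. ∎

**Corollary.** *A separable space $X$ has an equivalent norm whose second conjugate norm is uniformly Gâteaux differentiable if and only if $X^{**}$ is separable and all its elements have finite index. This holds whenever $X^{**}$ is separable and no basic sequence in $X$ has a spreading model equivalent to the unit vector basis of $\ell_1$.*

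**Proof.** By Šmulian's duality [3, Theorem II.6.7], the second conjugate norm is uniformly Gâteaux differentiable exactly when the conjugate norm is weakly uniformly rotund. So Theorem 1 applies with $Y=X^{**}$.

If $X^{**}$ is separable, so is $X^*$, and every $F\in X^{**}$ is of the first Baire class on $K$. By [6, Corollary 3.10(a)], such an $F$ lies in $B_{1/2}(K)$ unless $X$ has a basic sequence with an $\ell_1$ spreading model. ∎

**Example.** By [6, Proposition 2.8] there is a separable space $Q$ with $Q^{**}=Q\oplus RF$ and $\beta(F,\varepsilon)=+\infty$ for some $\varepsilon>0$. All conjugates of $Q$ are separable. In particular, $Q$ has an equivalent norm which is both Fréchet differentiable and uniformly Gâteaux differentiable [3, Chapter II]. On the sphere, the derivative of this norm is norm to norm continuous and norm to weak\* uniformly continuous.

Nevertheless, by Theorem 1, **no well on $Q$, convex or not, has a norm to weak uniformly continuous derivative, and no conjugate norm on $Q^*$ is weakly uniformly rotund.** Thus the weak\* topology in Theorems 2 and 5 of [1] cannot be replaced by the weak one, even if the functional may be exchanged for any other well and the two topologies differ by a single linear functional.

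We now turn to the size of the modulus in a fixed direction.

**Theorem 2.** *Let $X$ be separable, and let $F\in X^{**}$ satisfy $\beta(F,\varepsilon)\le C\varepsilon^{-p}$ for $0<\varepsilon\le1$.*

*(a) If $p<2$, there is a conjugate norm with $\delta_F(\varepsilon)\ge c\varepsilon^2$ for all small $\varepsilon$.*

*(b) If $p=2$, then for every $\gamma>2$ there is a conjugate norm with $\delta_F(\varepsilon)\ge c\varepsilon^2/\log^\gamma(1/\varepsilon)$ for all small $\varepsilon$.*

**Proof.** We may assume that $\|F\|\le1$ and $p>1$. Then $2^{-j}b_j\le C2^{j(p-2)}$ in Lemma 3. In case (a) take $a_j=2^{j(2-p)/2}$, so that $\Lambda_n$ is bounded. In case (b) take $a_j=(j+1)^{1-\gamma}$, so that $\Lambda_n\le(n+1)^\gamma$. In both cases $\sum a_j2^{-j}b_j<\infty$. Apply Lemmas 3 and 2. ∎

To see that the logarithm in (b) is needed, let $V$ be the space of real sequences $u=(u(i))_{i\ge0}$ for which
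$$\|u\|^2=\sup_{i_0<\dots<i_l}\Big(|u(i_0)|^2+\sum_{k=1}^l|u(i_k)-u(i_{k-1})|^2\Big)<\infty .$$
James's space $J$ consists of the null sequences in $V$. Put $X=J^*$. We use the following classical facts (see [14, Example 1.d.2]). The space $X^*$ is $V$, and $X$ is the closed span of the coordinate functionals. Thus weak\* convergence of bounded sequences in $V$ is coordinatewise convergence, and $\|\cdot\|$ is a conjugate norm. Finally,
$$X^{**}=X\oplus RF,\qquad F(u)=\lim_i u(i).$$

**Theorem 3.** *Let $X=J^*$ and $G\in X^{**}\setminus X$.*

*(a) For every $\gamma>2$ there is a conjugate norm on $X^*$ with $\delta_G(\varepsilon)\ge c\varepsilon^2/\log^\gamma(1/\varepsilon)$ for all small $\varepsilon$.*

*(b) For every conjugate norm on $X^*$ there is $C$ such that, for all small $\varepsilon$,*
$$\delta_G(\varepsilon)\le C\,\varepsilon^2\,\frac{\log\log(1/\varepsilon)}{\log^2(1/\varepsilon)} .$$

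The proof of (b) alternates martingale steps with steps which are small in the weak\* topology. The next lemma keeps the resulting vectors bounded. Let $N\ge2$ and $n=2^N$, let $\xi_1,\dots,\xi_n$ be independent symmetric random signs, and put
$$g(j)=\max\Big(0,\ 1-\frac{\log(1+|j|)}{\log(1+n)}\Big),\qquad P_k(i)=\sum_{s=1}^k\xi_s\,g(s-i)$$
for $0\le k\le n$ and integers $|i|\le n$. Note that $P_k(-n)=0$. For an interval $H$ with integer endpoints, $P_k(H)$ denotes the increment of $P_k$ over $H$ and $|H|$ its length. Let $W_k$ be the maximum of $\sum_H|P_k(H)|^2$ over all families of non-overlapping intervals of this kind in $[-n,n]$.

**Lemma 4.** *There is an absolute constant $C$ such that $\mathbb E\,W_k\le Cn\,N^{-2}\log N$ for $0\le k\le n$.*

**Proof.** For integers $j$ and $l\ge1$ put $m=1+\min(|j|,|j+l|)$. Then
$$|g(j+l)-g(j)|\le\frac{\log(1+l/m)}{\log(1+n)} .$$
For fixed $l$, each value of $m$ arises from at most four $j$. Hence
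$$\sum_j|g(j+l)-g(j)|^2\le\frac{4l}{\log^2(1+n)}\int_0^\infty\log^2(1+1/x)\,dx\le\frac{Cl}{N^2}.$$
By Khinchin's inequality, for $q\ge4$,
$$\mathbb E|P_k(H)|^q\le(Cq|H|/N^2)^{q/2}.\tag6$$

Let $I$ run over the dyadic intervals $[i2^j,(i+1)2^j]\subset[-n,n]$, $0\le j\le N$. Put
$$S_H=\sum_{I\subset H}|I|^{1-q/2}|P_k(I)|^q,\qquad S=S_{[-n,n]} .$$
By (6), $\mathbb ES\le2n(N+1)(Cq/N^2)^{q/2}$.

Each $H$ is a union of non-overlapping dyadic intervals, at most two of each length. Each of them satisfies $|P_k(I)|\le|I|^{1/2-1/q}S_H^{1/q}$. Since $\frac12-\frac1q\ge\frac14$, summing a geometric series gives
$$|P_k(H)|\le13\,|H|^{1/2-1/q}S_H^{1/q}.$$
For non-overlapping $H$ we have $\sum|H|\le2n$ and $\sum S_H\le S$. Hölder's inequality therefore yields $W_k\le169\,(2n)^{1-2/q}S^{2/q}$. By Jensen's inequality,
$$\mathbb EW_k\le Cn\,q\,(N+1)^{2/q}N^{-2}.$$
Take $q=4\log(N+1)$. ∎

**Proof of Theorem 3.** Write $G=\alpha F+x_0$ with $\alpha\ne0$ and $x_0\in X$.

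(a) Suppose that $u_n\to u$ coordinatewise, $\|u_n\|^2\le s$ and $|F(u_n-u)|\ge\varepsilon$. For $i_0<\dots<i_l<m$, the definition of the norm gives
$$|u_n(i_0)|^2+\sum_{k=1}^l|u_n(i_k)-u_n(i_{k-1})|^2+|F(u_n)-u_n(m)|^2\le s .$$
Letting $n\to\infty$ and then $m\to\infty$, we obtain $\|u\|^2\le s-\varepsilon^2$. By (1) and induction, $\|u\|^2\le1-k\varepsilon^2$ on the set $K_k(3\varepsilon)$ formed with $F$. Thus $\beta(F,3\varepsilon)\le1+\varepsilon^{-2}$. Since $x_0$ is continuous on $K$, the same bound holds for $\beta(G,C\varepsilon)$ with a suitable $C$. Theorem 2(b) applies.

(b) Let $|\cdot|$ be a conjugate norm, with $|\cdot|\le\kappa\|\cdot\|$. After scaling $G$ we may assume that $|G(w)|\le|w|$ for all $w\in V$. We first show that
$$\tfrac12|u|^2+\tfrac12|v|^2-\big|\tfrac{u+v}2\big|^2\ \ge\ \mu(\varepsilon):=\tfrac14\min\big(\varepsilon^2,\delta_G(\varepsilon)\big)\tag7$$
whenever $\frac12\le|v|\le|u|\le1$ and $|G(u-v)|\ge2\varepsilon$.

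Put $d=|u|-|v|$ and $M=\frac12(|u|+|v|)$. The left side of (7) equals $\frac14d^2+M^2-|\frac{u+v}2|^2$, which settles the case $d\ge\varepsilon$. If $d<\varepsilon$, put $u'=|v|u/|u|$. Then $|u-u'|=d$ and $|G(u'-v)|\ge\varepsilon$, so
$$\big|\tfrac{u+v}2\big|\le\tfrac d2+|v|(1-\delta_G(\varepsilon))=M-|v|\delta_G(\varepsilon).$$
Hence $M^2-|\frac{u+v}2|^2\ge M|v|\delta_G(\varepsilon)\ge\frac14\delta_G(\varepsilon)$, and (7) follows.

Fix $z\in V$ with $|z|=\frac34$. Since $x_0$ lies in the closed span of the coordinate functionals, there is $m_0$ such that $|\langle x_0,h\rangle|\le\frac12|\alpha|\,\|h\|$ whenever $h$ vanishes on $[0,m_0)$. Let $N$ be large and $n=2^N$. Put
$$a=c_0N(n\log N)^{-1/2},\qquad\varepsilon_N=\tfrac12|\alpha|a .$$
By Lemma 4 we can fix $c_0>0$, independently of $N$, so that
$$\kappa^2a^2\,\mathbb EW_k\le\tfrac1{128}\qquad(0\le k\le n).\tag8$$

We shall choose non-random integers $m_0<m_1<\dots<m_n$. Once $m_0,\dots,m_k$ are chosen, let $[t_0,\dots,t_k]$ denote the sequence which is $0$ before $m_0$, equals $t_j$ on $[m_j,m_{j+1})$ for $j<k$, and equals $t_k$ from $m_k$ on. Put $w_0=0$ and, for $k\ge1$,
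$$w_k=a[P_k(0),\dots,P_k(k)],\qquad w_k'=a[P_{k-1}(0),\dots,P_{k-1}(k)],$$
$$h_k=a[g(k),g(k-1),\dots,g(0)].$$
Then
$$w_k=w_k'+\xi_kh_k,\qquad w_k'=w_{k-1}+a\big(P_{k-1}(k)-P_{k-1}(k-1)\big)\mathbf 1_{[m_k,\infty)} .$$
The vectors $\mathbf 1_{[m,\infty)}$ tend weak\* to $0$, the function $|\cdot|^2$ is lsc, and there are only finitely many choices of signs. We can therefore take $m_k$ so large that, for every choice of signs,
$$|z+w_k'|^2\ge|z+w_{k-1}|^2-1/n.\tag9$$

The sequence $h_k$ is non-negative, non-decreasing and eventually equal to $a$. Hence $\|h_k\|\le a$ and $F(h_k)=a$, so $|G(h_k)|\ge\varepsilon_N$.

Since $P_k(-n)=0$, we have $\|w_k\|^2\le a^2W_k$, whatever the $m_j$ are. By (8), $\mathbb E|w_k|^2\le\frac1{128}$, so $|w_k|\le\frac18$ with probability at least $\frac12$. For large $N$ we also have $2|h_k|\le2\kappa a\le\frac18$. Thus the event
$$|w_k'+h_k|\le\tfrac14\quad\text{and}\quad|w_k'-h_k|\le\tfrac14,$$
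which depends only on $\xi_1,\dots,\xi_{k-1}$, has probability at least $\frac12$.

On this event (7) applies to the two vectors $z+w_k'\pm h_k$ with $\varepsilon=\varepsilon_N$. Outside it, the left side of (7) for these vectors is still non-negative. Averaging and using (9), we get
$$\mathbb E|z+w_k|^2\ge\mathbb E|z+w_{k-1}|^2+\tfrac12\mu(\varepsilon_N)-\tfrac1n .$$
Summing over $k$ gives
$$\tfrac n2\,\mu(\varepsilon_N)-1\le\mathbb E|z+w_n|^2\le2,$$
so $\min(\varepsilon_N^2,\delta_G(\varepsilon_N))\le24/n$. But $n\varepsilon_N^2$ is a constant multiple of $N^2/\log N$, which tends to infinity. For large $N$ it follows that
$$\delta_G(\varepsilon_N)\le\frac{24}n=C\varepsilon_N^2\,\frac{\log N}{N^2}.$$
Finally, $\delta_G$ is non-decreasing, $\varepsilon_N/\varepsilon_{N+1}\to\sqrt2$, and $N$ is comparable with $\log(1/\varepsilon_N)$. This gives (b) for all small $\varepsilon$. ∎

**Corollary.** *Let $f$ be any well on $X=J^*$, and let $G\in X^{**}\setminus X$. Then, for all small $t$,*
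$$\omega_G(f,t)\ge c\,t\,\frac{\log^2(1/t)}{\log\log(1/t)} .$$
*In particular, $G\circ f'$ is not Lipschitz.*

**Proof.** Assume $\|G\|\le1$ and put $L(t)=\log\log(1/t)/\log^2(1/t)$. Lemmas 1 and 2 and Theorem 3(b) give
$$\omega_G(f,t)\ge r\varepsilon-C\varepsilon^2L(\varepsilon)/t$$
for small $\varepsilon$ and $t$. Take $\varepsilon=c_1t/L(t)$ with a small constant $c_1>0$. Since $L(\varepsilon)/L(t)\to1$, the right side is at least $r\varepsilon/2$ for small $t$. ∎

**Remark.** The logarithmic loss in Theorem 3 is a borderline effect. In a direction $x\in X$ a quadratic modulus is always attainable, by Lemma 2 with $\Phi(u)=\langle x,u\rangle^2$. If squares are replaced by $p$-th powers in the definition of $V$, with $1<p<2$, the proof of Theorem 3(a) gives $\beta(F,\varepsilon)\le C\varepsilon^{-p}$. Theorem 2(a) then gives a quadratic modulus in the direction $F$ as well. We do not decide whether the endpoint $\gamma=2$ is attained in Theorem 3(a), and we do not claim that the bound on $\omega_G$ in the last corollary is sharp.
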